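# Statistical-Computational Trade-offs for Greedy Oblique Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy axis-aligned trees need $\exp(\Omega(d))$ samples to learn the XOR function in $d$ dimensions, a failure that has been attributed to their examining one covariate at a time. We determine what this restriction costs once splits may be oblique. For a Gaussian multi-index regression model with generative leap exponent $k^*$, we show that single-pass oblique trees built from marginal statistics have sample complexity $d^{\max(k^*-1,1)+o(1)}$. The upper bound is attained in linear time by a tree that uses only marginal covariances within its nodes, and it needs no smoothness or genericity. The lower bound is unconditional, extends to forests, and allows arbitrary marginal statistics with unlimited computation on them. As a corollary, an oblique tree learns every sparse Boolean function of leap $\ell$ from $d^{\max(\ell-1,1)+\epsilon}$ samples, the rate conjectured for neural networks trained by stochastic gradient descent.

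## 1 Introduction

Regression trees are cheap to grow because each node examines the covariates separately. Given i.i.d. observations $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, we ask when such a tree can estimate $f^*(x)=\mathbb E\{Y\mid X=x\}$. We call $\hat f$ consistent if its expected risk $\mathfrak R(\hat f)=\mathbb E(\hat f(X)-f^*(X))^2$ tends to zero as $n,d\to\infty$.

Tan, Klusowski and Balasubramanian (2024) studied axis-aligned splits on binary covariates. They showed that greedy trees and forests need $\exp(\Omega(d))$ samples for functions such as XOR that violate the merged-staircase property (MSP) of Abbe et al. (2022). They named the obstruction *marginal signal bottleneck*, traced it to the use of marginal data to select splits, and asked whether similar lower bounds hold for oblique trees under computational constraints.

Finding the best oblique split is NP-hard, and the guarantees of Cattaneo et al. (2024) assume that a nearly optimal one can be found. Practical methods instead compute a direction from simple statistics of the node (Loh and Shih, 1997; Menze et al., 2011).

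> *Our aim is to find the exact sample exponent of oblique trees whose directions come from marginal statistics, for all regression functions of a few linear features.*

### 1.1 The Generative Leap

Let $X\sim N(0,I_d)$, and suppose $Y$ depends on $X$ only through $Z=\Theta^\top X$, where $\Theta\in\mathbb R^{d\times s}$ has orthonormal columns. Write $f^*(X)=g(Z)$. For a proper subspace $R\subset\mathbb R^s$, let $Z_R$ and $Z_\perp$ be the components of $Z$ in $R$ and $R^\perp$. With $H_\beta$ denoting the orthonormal Hermite polynomials, define
$$
k(R)=\min\big\{|\beta|\ge1:\ \mathbb E\{H_\beta(Z_\perp)\mid Y,Z_R\}\ne0\big\},\qquad k^*=\max_R k(R).
$$
This is an equivalent form of the *generative leap exponent* of Damian, Lee and Bruna (2025). It is the largest order of moment ever needed to find a new direction. The parity $\prod_{j\le s}\operatorname{sign}(z_j)$ has $k^*=s$, while polynomials and ReLU networks have $k^*\le2$ (Damian et al., 2025). Throughout, we set
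$$k=\max(k^*,2).$$

### 1.2 Characterizing the Sample Complexity

We call a tree *single-pass* if each batch of data is used once to compute directions, as in online SGD or in streaming trees (Domingos and Hulten, 2000).

**Theorem 1.1 (Informal).** *Consider a model as above with additive noise or binary responses, and fix $\epsilon>0$.*

- *(Sufficiency) If $n\ge d^{k-1+\epsilon}$, a single-pass greedy oblique tree, grown in linear time, is consistent.*
- *(Necessity) If $n\le d^{k-1-\epsilon}$ and $\Theta$ is uniformly random, no single-pass greedy oblique tree or forest with $d^{o(1)}$ depth and precision is consistent.*

*On the Boolean cube, $d^{\max(\ell-1,1)+\epsilon}$ samples suffice for every sparse function of leap $\ell$.*

The formal statements are Theorems 3.1 and 4.1 and Corollary 5.1. For XOR, the sample size falls from $\exp(\Omega(d))$ to $d^{1+\epsilon}$. Marginal statistics alone therefore do not cause the exponential barrier.

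They do have a polynomial cost. Oblique trees with $K$ leaves have pseudo-dimension $O(Kd\log K)$, so for bounded responses exhaustive search is consistent once $n/d\to\infty$. Theorem 1.1 thus gives a statistical-computational gap exactly when $k^*\ge3$.

### 1.3 Amplifying Marginal Signal

An uninformed axis-aligned split almost always misses the relevant covariates. An uninformed oblique split has overlap of order $\rho=d^{-1/2}$ with every relevant direction. In the resulting cells, an interaction of order $k$ produces marginal covariances of size $\rho^{k-1}$. The sampling noise in the covariance vector has norm $\sqrt{d/n}$, so the next direction has overlap about $\rho^{k-1}\sqrt{n/d}$. This exceeds $\rho$ when $n\gg d^{k-1}$.

Three things could break this heuristic. The signal may cancel in a cell, directions already found may mask the others, and different directions may grow on different scales. We handle the first with an anti-concentration bound for entire functions, and the other two by tracking a determinant.

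### 1.4 The Bottleneck That Remains

While all overlaps are at most $\rho$, one column of the design carries $O(n\rho^{2k})$ nats of information about $\Theta$. The columns together carry far more, so these bounds cannot simply be added. We show that short summaries of the columns are nearly independent, however they are computed. Their information can then be added, and the total $nd\rho^{2k}$ falls short of the $d\rho^2$ nats needed to increase the overlap.

### 1.5 Comparisons with Neural Networks Trained by SGD

Online SGD needs about $d^{\max(l-1,1)}$ samples for a single-index model of information exponent $l\ge k^*$ (Ben Arous et al., 2021). Abbe et al. (2023) conjectured the corresponding rate for sparse Boolean functions, with the leap in place of $l$. Under that conjecture, networks are exponentially better than greedy axis-aligned trees on non-MSP functions. Corollary 5.1 shows that oblique trees attain the conjectured exponent for every such function. Appendix A discusses further related work.

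## 2 Oblique Regression Trees

We write $\Pi_{\mathcal W}$ and $\Pi_{\mathcal W}^\perp$ for the projections onto a subspace and its complement, and $\varphi$ for the standard Gaussian density. Matrix norms are operator norms unless marked otherwise. Constants $c,C$ do not depend on $n$ or $d$.

**Assumption 2.1.** We have $X\sim N(0,I_d)$, and $Y$ is independent of $X$ given $Z=\Theta^\top X$. The law of $(Z,Y)$ does not depend on $d$, $\mathbb EY^2<\infty$, and $k(R)<\infty$ for every proper subspace $R$.

The last condition loses no generality. If $k(R)=\infty$, then $Z_\perp$ is independent of $(Y,Z_R)$ and can be dropped. The condition $k(R)\le m$ is open in $R$, so $k^*<\infty$ by compactness.

### 2.1 Greedy Oblique Tree Models

**Definition 2.2.** A *single-pass greedy oblique tree algorithm with budget $T$* divides the sample in advance into at most $T$ batches and grows a tree of depth at most $T$. Each node inherits a *record*, which at the root is just the random seed, and a list $W$ of at most $T$ orthonormal directions. Before splitting, a node may repeatedly do either of the following.

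1. Append directions to $W$, chosen as any function of the record.
2. Open the next batch not yet opened on its path, with design matrix $\mathbf X$ and responses $\mathbf Y$. This adds to the record:
   - $\mathbf Y$ and $\mathbf XW$;
   - for every $j\le d$, a $T$-bit statistic $M_j$, computed from the $j$th column of $\mathbf X$, from $\mathbf Y$ and $\mathbf XW$, and from the earlier record;
   - $T$ further bits, which may be any function of the record and the opened batches.

These choices and the split are determined by the record, and the normal of the split lies in the span of $W$. Leaf labels may depend on all the data.

The matrix $\mathbf XW$ determines which observations lie in the node. Hence $M_j$ can be any marginal criterion in the sense of Tan et al. (2024), to $T$ bits of precision. The further bits can be used to optimize a threshold or to select among $2^T$ candidate directions.

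### 2.2 The Covariance Tree

Our upper bound uses one algorithm for all models. It has an integer parameter $L$ and uses $L+1$ batches of size $n_0=\lfloor n/(L+1)\rfloor$. Each node carries a subspace $\mathcal W$ and an orthonormal list $V$ of split directions in $\mathcal W$. At the root, $V$ consists of $L$ uniformly random orthonormal vectors and $\mathcal W$ is their span.

In round $t=1,\dots,L$, each current leaf is a box in the coordinates $V^\top x$ and is processed as follows.

1. For each side of the box, draw a threshold from $N(0,1)$ conditioned on that side. Split at all these thresholds.
2. In each resulting cell $\mathcal C$, draw $y\sim N(0,1)$, put $\psi_y(Y)=e^{-(Y-y)^2/2}$, and compute
$$
\hat c=\frac1{n_0}\sum_{i\in\text{batch }t}\mathbb 1\{X_i\in\mathcal C\}\,\psi_y(Y_i)\,X_i .
$$
Clip each entry to $[-n,n]$ and round it to a multiple of $n^{-2}$.
3. Let $w$ be the unit vector along $\Pi_{\mathcal W}^\perp\hat c$, or any unit vector in $\mathcal W^\perp$ if this vanishes. Let $\xi$ be a uniform unit vector orthogonal to $\mathcal W$ and $w$. Add $w$ and $\xi$ to $\mathcal W$, and append $(w+\xi)/\sqrt2$ to $V$.

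Finally, cut each leaf into a grid in an orthonormal basis of its $\mathcal W$, using $\lceil\log n\rceil$ intervals of equal Gaussian mass per coordinate. Label each grid cell with its mean response in the last batch, or with zero if it is empty.

For fixed $L$, this algorithm has budget $O(\log n)$ and depth $O(\log\log n)$. It uses $O(nd)$ arithmetic operations when $n$ is polynomial in $d$.

## 3 Upper Bounds for Greedy Oblique Trees

**Theorem 3.1.** *Under Assumption 2.1, fix $\epsilon>0$ and $L>2s(1+(k-1)/\epsilon)$. If $n\ge d^{k-1+\epsilon}$, the covariance tree satisfies $\mathfrak R(\hat f)\to0$ as $d\to\infty$, uniformly in $\Theta$.*

We describe the state of a node by
$$
P=\Theta^\top\Pi_{\mathcal W}\Theta,\qquad J=(I-P)^{-1}-I,\qquad B=V^\top\Theta,\qquad \Gamma=B^\top B .
$$
The goal is to show that $P\to I$. Let $g_y(z)=\mathbb E\{\psi_y(Y)\mid Z=z\}\in[0,1]$. For $\Gamma\preceq\frac34I$ and a standard Gaussian vector $N$, define
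$$
G_\Gamma(a,y)=\mathbb E\,g_y\big(a+(I-\Gamma)^{1/2}N\big).
$$
Gradients of $G_\Gamma$ are taken in $a$, and they are uniformly bounded.

**Lemma 3.2.** *If $\mathcal C$ is a box in the coordinates $V^\top x$, then*
$$
\Pi_{\mathcal W}^\perp\,\mathbb E\{\mathbb 1_{\mathcal C}(X)\psi_y(Y)X\}=\Pi_{\mathcal W}^\perp\Theta\gamma,\qquad
\gamma:=\mathbb E\{\mathbb 1_{\mathcal C}(X)\nabla G_\Gamma(B^\top V^\top X,y)\}.
$$

*Proof.* Put $S=V^\top X$. For $x$ orthogonal to $V$,
$$\mathbb E\{g_y(\Theta^\top(X+x))\mid S\}=G_\Gamma(B^\top S+\Theta^\top x,y).$$
Differentiating the Gaussian density at $x=0$ gives $\mathbb E\{g_y(Z)\Pi_V^\perp X\mid S\}=\Pi_V^\perp\Theta\nabla G_\Gamma(B^\top S,y)$. Apply $\Pi_{\mathcal W}^\perp$ and integrate over $\mathcal C$. ∎

**Lemma 3.3.** *Suppose $P\prec I$. Let $c=\Pi_{\mathcal W}^\perp\Theta a+e$, where $e\ne0$ is orthogonal to $\mathcal W$ and to the columns of $\Theta$. Adding $c$ to $\mathcal W$ changes $J$ to $J+aa^\top/\|e\|^2$.*

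*Proof.* Put $A=I-P$. Then $\Theta^\top c=Aa$ and $\|c\|^2=a^\top Aa+\|e\|^2$. Thus $A$ becomes $A-Aaa^\top A/(a^\top Aa+\|e\|^2)$, and the Sherman–Morrison formula gives the claim. ∎

The main ingredient says that marginal signal is almost always present in some direction that has not yet been learned.

**Proposition 3.4.** *Fix $\delta\in(0,1)$, $\eta>0$, $C_0\ge1$ and the length $r$ of $V$. Suppose that*
$$
\frac{I}{C_0d}\preceq\Gamma\preceq\frac34I,\qquad \Gamma\preceq P\preceq C_0\Gamma,\qquad\lambda_{\min}(P)\le1-\delta .
$$
*Split a box of probability at least $1/C_0$ as in Section 2.2, and let $\mathcal C$ be the sub-box given by a fixed choice of sides. Then $P$ has a unit eigenvector $v$, with eigenvalue $\lambda\le1-\delta$, such that*
$$
\mathbb P\big\{|\gamma\cdot v|<\lambda^{(k-1)/2}d^{-\eta}\big\}\to0 .
$$
*The probability is over the thresholds and $y$, and the convergence is uniform in the state and the box.*

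*Proof.* See Appendix B. ∎

*Proof of Theorem 3.1.* The first $L$ rounds produce boundedly many branches, each specified by a sequence of choices of sides. Fix one, and use a subscript $t$ for its state after round $t$. We write $\lesssim$ for an inequality, in the Loewner order for matrices, that holds up to a factor bounded in probability.

*Step 1: Comparing $P$ and $\Gamma$.* The matrix $\sqrt d\,B_0$ converges in law to an $L\times s$ Gaussian matrix, and $L\ge s$. Hence $I/d\lesssim\Gamma_0\lesssim I/d$. With $p_i=\Theta^\top w_i$ and $q_i=\Theta^\top\xi_i$,
$$
P_t=\Gamma_0+\sum_{i\le t}(p_ip_i^\top+q_iq_i^\top),\qquad
\Gamma_t=\Gamma_0+\frac12\sum_{i\le t}(p_i+q_i)(p_i+q_i)^\top .
$$
We have $\|q_i\|^2\lesssim1/d$ and $pp^\top\preceq2(p+q)(p+q)^\top+2qq^\top$. It follows that
$$
I/d\lesssim\Gamma_t\preceq P_t\lesssim\Gamma_t,\qquad\Gamma_t=P_t/2+o_P(1).\tag{1}
$$
The probability of each cell on the branch is a product of boundedly many uniform variables, so it is $\gtrsim1$.

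*Step 2: The effect of one round.* Condition on the earlier rounds, the new thresholds and $y$. With probability tending to one, clipping has no effect and rounding changes $\hat c$ by at most $n^{-3/2}$. This is negligible in what follows.

Decompose $\Pi_{\mathcal W}^\perp\hat c$ as in Lemma 3.3. The matrix $Q=\Pi_{\mathcal W}^\perp\Theta(I-P)^{-1/2}$ has orthonormal columns, and $a=(I-P)^{-1/2}Q^\top\hat c$. By Lemma 3.2, $Q^\top\hat c$ has mean $(I-P)^{1/2}\gamma$. Its total variance is at most $s/n_0$.

Given the responses and the projections of the batch onto $\mathcal W+\operatorname{span}\Theta$, the vector $e$ is centered isotropic Gaussian in dimension $d-O(1)$. Its variance per coordinate is
$$n_0^{-2}\sum_i\mathbb 1_{\mathcal C}(X_i)\psi_y(Y_i)^2 .$$
This has order $1/n$ in probability, because $\mathbb P(\mathcal C)\gtrsim1$ and $Y,y$ are tight. Thus $d/n\lesssim\|e\|^2\lesssim d/n$, and adding $w$ increases $J$ by $bb^\top$, where
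$$
b=\frac\gamma{\|e\|}+(I-P)^{-1/2}\zeta,\qquad\|\zeta\|^2\lesssim\frac1d.\tag{2}
$$
Adding $\xi$ gives another increment of this form, with $\gamma=0$ and the updated $P$. Since $\gamma$ is bounded and $n\ge d$, induction gives $\|J_t\|\lesssim n/d$. Together with $J_0\succeq\Gamma_0$, this yields
$$
\det J_L/\det J_0\lesssim n^s.\tag{3}
$$

*Step 3: The determinant grows until every direction is learned.* Put $\varrho=n/d^{k-1}\ge d^\epsilon$ and fix $\delta\in(0,1)$. Consider a round that starts with $\lambda_{\min}(P)\le1-\delta$. By Step 1, the other hypotheses of Proposition 3.4 hold with probability arbitrarily close to one when $C_0$ is large. Apply it with $\eta=\epsilon/8$. Since $\lambda\gtrsim1/d$,
$$
\frac{(\gamma\cdot v)^2}{\|e\|^2}\gtrsim\lambda^{k-1}d^{-\epsilon/4}\,\frac nd\gtrsim\lambda\varrho^{3/4}.
$$
The noise term in (2) contributes $(1-\lambda)^{-1/2}\zeta\cdot v$ to $b\cdot v$, and its square is $\lesssim1/d\lesssim\lambda$. As $Jv=\lambda v/(1-\lambda)$,
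$$
\frac{\det(J+bb^\top)}{\det J}=1+b^\top J^{-1}b\ge\frac{1-\lambda}\lambda(b\cdot v)^2\gtrsim\varrho^{3/4}.
$$
Outside an event of vanishing probability, such a round therefore multiplies $\det J$ by at least $\varrho^{1/2}$.

The matrices $P_t$ increase with $t$. If $\lambda_{\min}(P_L)\le1-\delta$, all $L$ rounds are of this kind, and the determinant grows by a factor of at least $\varrho^{L/2}$. But $n^s\le\varrho^{s(1+(k-1)/\epsilon)}$, so (3) and the choice of $L$ show that this has vanishing probability. Hence $P_L\to I$ in probability on every branch.

*Step 4: Bounding the risk.* Let $\tilde g$ be a Lipschitz approximation of $g$ in Gaussian $L^2$. On a given branch, let $W$ be the basis used for the grid, let $S=W^\top X$, and let $\bar S$ be the Gaussian mean of the grid cell containing $S$. The function $\tilde g(\Theta^\top W\bar S)$ is constant on grid cells, and
$$
\mathbb E_X\|Z-\Theta^\top W\bar S\|^2\le\operatorname{tr}(I-P_L)+\mathbb E\|S-\bar S\|^2=o_P(1).
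$$
There are boundedly many branches and $\tilde g$ is arbitrarily close to $g$. So the best approximation of $f^*$ that is constant on leaves has squared error $o_P(1)$. This error is at most $\mathbb Eg^2$, so its expectation also vanishes.

Given the partition, estimating the label of a leaf $\mathcal L$ of mass $p$ adds at most
$$\mathbb E\{Y^2\mathbb 1_{\mathcal L}\}\min\{1,2/(n_0p)\}$$
to the risk. There are $O((\log n)^{3L})$ leaves. Those with $p\le n_0^{-1/2}$ have vanishing total mass and contribute $o(1)$. The others contribute at most $2n_0^{-1/2}\mathbb EY^2$. ∎

## 4 Lower Bounds for Greedy Oblique Trees

Choose $R$ with $k(R)=k^*$ if $k^*\ge3$, and take $R=\{0\}$ otherwise. Write $\Theta=(\Theta_R,\Theta_\perp)$ accordingly.

**Theorem 4.1.** *Under Assumption 2.1, let $\Theta$ be uniformly distributed and fix $\epsilon\in(0,1)$. Suppose $n\le d^{k-1-\epsilon}$ and $T\le d^{\epsilon/(8k)}$. Then every single-pass greedy oblique tree with budget $T$ satisfies*
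$$
\liminf_{d\to\infty}\mathfrak R(\hat f)\ge\mathbb E\operatorname{Var}\{g(Z)\mid Z_R\}.
$$
*The same holds for an average of any number of such trees, provided their expected squared $L^2$ norms are uniformly bounded.*

The right side is positive whenever $g(Z)$ determines the conditional law of $Y$, since otherwise $k(R)=\infty$. This covers additive noise, binary responses and noiseless observations.

### 4.1 Reduction to Overlap Along Query Paths

Following Tan et al. (2024), we study the path of one query point. Enlarge every list $W$ so that its span contains the columns of $\Theta_R$, and let $W(x)$ be the enlarged list at the leaf containing $x$.

**Lemma 4.2.** *Suppose $\rho^2T\to0$ and $\mathbb P\{\|W(X)^\top\Theta_\perp\|>\rho\}\to0$ for an independent query point $X$, uniformly over the trees considered. Then the conclusions of Theorem 4.1 hold.*

*Proof.* Put $r=g(Z)-\mathbb E\{g(Z)\mid Z_R\}$. Given the tree and $\Theta$, let $\bar r$ be the conditional expectation of $r$ given $Z_R$ and the leaf containing $X$. We claim that $\mathbb E\|\bar r\|_2^2\to0$. By approximation in $L^2$, it suffices to show $\mathbb E\|\bar r\|_1\to0$ for bounded $g$.

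Call a leaf good if its list satisfies $\|W^\top\Theta_\perp\|\le\rho$. For such a list, $Z_\perp$ given $W^\top X$ is Gaussian with mean $a_W=\Theta_\perp^\top WW^\top X$ and covariance within $\rho^2$ of the identity. Comparing this law with $N(0,I)$ in total variation gives
$$|\mathbb E\{r\mid W^\top X\}|\le C(\|a_W\|+\rho^2).$$
Both $Z_R$ and membership in the leaf are determined by $W^\top X$. Therefore
$$
\|\bar r\|_1\le C\,\mathbb P_X\{\text{leaf is not good}\}+C\rho^2+C\,\mathbb E_X\max_{\text{good leaves}}\|a_W\| .
$$
There are at most $2^T$ leaves, and each $a_W$ is centered Gaussian with covariance at most $\rho^2I$. The last term is thus $O(\rho\sqrt T)$, which proves the claim.

For one tree, $\|\hat f-f^*\|_2^2\ge\|r\|_2^2-\|\bar r\|_2^2$. For an ensemble, $\|\hat f-f^*\|_2^2\ge\|r\|_2^2-2\langle\hat f,r\rangle$. Each tree has the same inner product with $r$ as with its own $\bar r$, so Cauchy–Schwarz completes the proof. ∎

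### 4.2 The Information in Marginal Statistics

Suppose $k^*\ge3$. In the *null model*, $(Y,Z_R)$ has its true law, and the component of $X$ orthogonal to $\Theta_R$ is an independent standard Gaussian. Given $\Theta_R$, this model does not depend on $\Theta_\perp$. Call $\Theta_\perp$ *hidden* from a list $W$ if $\|W^\top\Theta_\perp\|\le\rho$ and every row of $\Theta_\perp$ has norm at most $\rho$.

We use the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998) in the following form. Let $u_j\in\mathbb R^d$ be unit vectors and $c_j>0$, with $\sum_jc_ju_ju_j^\top$ an orthogonal projection. If $\mathbf N$ is a matrix with $d$ columns and i.i.d. standard Gaussian entries, then for all measurable sets $A_j$,
$$
\mathbb P\{\mathbf Nu_j\in A_j\text{ for all }j\}\le\prod_j\mathbb P\{\mathbf Nu_j\in A_j\}^{c_j}.\tag{4}
$$

**Lemma 4.3.** *Let $n\le d^k$, $T\le d$ and $\rho\le1/6$. Condition on $\Theta_R$ and the record, and allow $\Theta_\perp$ any conditional law. Open a batch drawn from the true model if $\Theta_\perp$ is hidden from the current list, and from the null model otherwise. The mutual information between $\Theta_\perp$ and the new entries of the record is at most*
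$$
C\,(T^2+T\log^2d+nd\rho^{2k}).
$$

*Proof.* At most $2(T+s)$ indices satisfy $\|W^\top e_j\|^2>1/2$. Their statistics and the $T$ further bits have entropy $O(T^2)$. From now on, $j$ ranges over the other indices and $M=(M_j)$. Write $\mathbf O=(\mathbf Y,\mathbf XW)$.

*Step 1: One column carries little information.* Suppose $\Theta_\perp$ is hidden, and let $\mathcal U=\operatorname{span}(W,e_j)$. Since $\|\Theta_\perp^\top\Pi_W^\perp e_j\|\le2\rho$ and $\|\Pi_W^\perp e_j\|^2\ge1/2$, the singular values $\sigma_l$ of $\Pi_{\mathcal U}\Theta_\perp$ are at most $3\rho$.

In singular bases, $\Pi_{\mathcal U}X$ consists of $Z_R$, coordinates $\sigma_l(Z_\perp)_l+\sqrt{1-\sigma_l^2}\,N_l$, and independent noise. By Mehler's formula, the $\chi^2$ divergence of $(Y,\Pi_{\mathcal U}X)$ from its null law is
$$
\sum_{|\beta|\ge k}\sigma^{2\beta}\,\mathbb E\big[\mathbb E\{H_\beta(Z_\perp)\mid Y,Z_R\}^2\big]\le\sum_{|\beta|\ge k}(3\rho)^{2|\beta|}\le C\rho^{2k}.
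$$
The divergence is zero if $\Theta_\perp$ is not hidden. Relative entropy is at most $\chi^2$ divergence and adds over observations, so
$$
I(\Theta_\perp;\mathbf O)+I(\Theta_\perp;M_j\mid\mathbf O)\le Cn\rho^{2k}.\tag{5}
$$

*Step 2: The statistics are nearly independent given $Z$.* Fix $\Theta$ in this step and the next. Let $Q$ be an orthonormal basis for the range of $\Pi_W^\perp\Theta_\perp$, put $\mathbf U=\mathbf XQ$, and let $\Pi$ project onto the complement of $\operatorname{span}(W,Q)$. Given $(\mathbf O,\mathbf U)$, the design is a known matrix plus $\mathbf N\Pi$.

For every coordinate $i$, set $c_i=\Pi_{ii}$ and, if $c_i>0$, $u_i=\Pi e_i/\sqrt{c_i}$. Then $\sum_ic_iu_iu_i^\top=\Pi$ and $\sum_i(1-c_i)\le T+s$. Apply (4) to the level sets of the $M_j$, take logarithms and average. This gives
$$
H(M\mid\mathbf O,\mathbf U)\ge\sum_jc_jH(M_j\mid\mathbf O,\mathbf U)\ge\sum_jH(M_j\mid\mathbf O,\mathbf U)-(T+s)T.\tag{6}
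$$

*Step 3: Each statistic says little about $\mathbf U$.* Given $\mathbf O$, the statistic $M_j$ is a function of the standardized residuals
$$
\tilde X_i=\frac{X_i\cdot\Pi_W^\perp e_j}{\|\Pi_W^\perp e_j\|}=\omega_j\cdot U_i+\sqrt{1-\|\omega_j\|^2}\,N_i,\qquad\omega_j=\frac{Q^\top e_j}{\|\Pi_W^\perp e_j\|}.
$$
Here the $N_i$ are standard Gaussians independent of $(\mathbf O,\mathbf U)$, and $\sum_j\|\omega_j\|^2\le2s$.

Let $E$ be the event that all $|\tilde X_i|$ and $\|U_i\|$ are at most $K=C\sqrt{\log d}$. These variables are marginally standard Gaussian, so we can arrange $\mathbb P(E^c)\le d^{-3}$. We claim that
$$
I(M_j;\mathbf U\mid\mathbf O)\le C\|\omega_j\|^2K^4T+Cd^{-2}.\tag{7}
$$
This is trivial if $\|\omega_j\|K^2>1/2$, so assume otherwise. Conditioning on $E$ costs at most $H(\mathbb 1_E)+T\,\mathbb P(E^c)\le Cd^{-2}$.

Given $\mathbf O$ and $E$, the pairs $(U_i,\tilde X_i)$ are independent. The law of each is proportional to a product measure times $\exp\{x\,\omega_j\cdot u/(1-\|\omega_j\|^2)\}$. Its density relative to the product of its marginals therefore lies in $[1-\tau,1+\tau]$, where $\tau=C\|\omega_j\|K^2$.

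Under this conditioning, put $D_i=(M_j,\tilde X_{<i})$, so that $D_i-\tilde X_i-U_i$ is a Markov chain. The density of $U_i$ given $D_i$, relative to the law of $U_i$, differs from one by at most
$$\tau\,\|\operatorname{law}(\tilde X_i\mid D_i)-\operatorname{law}(\tilde X_i)\|_1 .$$
Bounding relative entropy by $\chi^2$ divergence and using Pinsker's inequality gives $I(D_i;U_i)\le2\tau^2I(D_i;\tilde X_i)$. By the chain rule and data processing,
$$
I(M_j;\mathbf U)\le\sum_iI(D_i;U_i)\le2\tau^2\sum_iI(D_i;\tilde X_i)=2\tau^2H(M_j)\le2\tau^2T .
$$
This proves (7).

*Step 4: Completing the proof.* Combine (6) and (7) and average over $\Theta_\perp$:
$$
H(M\mid\mathbf O,\Theta_\perp)\ge\sum_jH(M_j\mid\mathbf O,\Theta_\perp)-C(T^2+T\log^2d).
$$
Subtracting this from $H(M\mid\mathbf O)\le\sum_jH(M_j\mid\mathbf O)$ gives
$$
I(\Theta_\perp;M\mid\mathbf O)\le\sum_jI(\Theta_\perp;M_j\mid\mathbf O)+C(T^2+T\log^2d).
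$$
Now apply (5). ∎

### 4.3 Proof of Theorem 4.1

Suppose first that $k^*\ge3$, and put $\rho^2=d^{-1+\epsilon/(2k)}$. Fix a query point. Couple its path to a modified path that receives a null batch whenever $\Theta_\perp$ is not hidden from its current list. By Lemma 4.3 and the chain rule, the information $\mathcal I$ that the modified record carries about $\Theta_\perp$, given $\Theta_R$, satisfies
$$
\mathcal I\le CT\,(T^2+T\log^2d+nd\rho^{2k})=o(d\rho^2).
$$
Here we used $T\le(d\rho^2)^{1/4}$ and $Tn\rho^{2k-2}\le d^{-\epsilon/2}$.

For a uniform unit vector $\theta\in\mathbb R^m$ and a fixed projection $\Pi$ of rank at most $T$, Jensen's inequality applied to the radius of a Gaussian vector gives $\mathbb Ee^{m\|\Pi\theta\|^2/4}\le2^{T/2}$. Apply this in the complement of $\Theta_R$ and use Hölder's inequality over the columns of $\Theta_\perp$. The Donsker–Varadhan inequality then gives, for the final list of the modified path,
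$$
\mathbb E\|W^\top\Theta_\perp\|_F^2\le C(T+\mathcal I)/d=o(\rho^2).
$$
Also, every row of $\Theta_\perp$ has norm at most $\rho$ with probability tending to one.

The spans along a path are nested. With probability tending to one, $\Theta_\perp$ is therefore hidden throughout, and the two paths coincide. These estimates are uniform in the query point and the algorithm, so Lemma 4.2 applies.

If $k^*\le2$, then $n\le d^{1-\epsilon}$. The projection of $\Theta$ onto the span of the training covariates has expected squared Frobenius norm $sn/d$. Given the data, the law of the remaining component is rotation invariant in the complement of that span. Hence
$$\mathbb E\|W^\top\Theta\|_F^2\le\frac{2sn}d+\frac{2sT}{d-n},$$
and Lemma 4.2 applies with $\rho^2=d^{-\epsilon/2}$. ∎

## 5 Extension to Binary Covariates

We return to the setting of Tan et al. (2024). Let $X$ be uniform on $\{\pm1\}^d$ and $Y=f_0(X_{S^*})+\varepsilon$, where $f_0$ is fixed and depends on all $s=|S^*|$ of its arguments. The noise is independent, centered and square integrable.

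The *leap* of $f_0$ is the least $\ell$ for which the sets in its Fourier support can be ordered so that each has at most $\ell$ elements outside the earlier ones (Abbe et al., 2023). The MSP is the case $\ell=1$.

**Corollary 5.1.** *If $f_0$ has leap $\ell$ and $n\ge d^{\max(\ell-1,1)+\epsilon}$, a randomized oblique tree grown from marginal covariances is consistent.*

*Proof.* Multiply every entry of the design by an independent copy of $|N(0,1)|$. The new data follow a Gaussian model with $g=f_0\circ\operatorname{sign}$, which has $k^*\le\max(\ell,2)$ by Lemma C.1. Fit the covariance tree $\hat f$ to these data. Draw one more vector $m$ of independent multipliers and output $x\mapsto\hat f(m_1x_1,\dots,m_dx_d)$. This is an oblique tree on the cube with the same expected risk as $\hat f$, so Theorem 3.1 applies. ∎

## 6 Discussion

With oblique splits, marginal signal bottleneck costs a polynomial number of samples, and the generative leap determines the exponent. Random thresholds and perturbed directions also remove the cancellations that force a genericity assumption in the axis-aligned theory.

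The results have three limitations.

- The lower bound requires a single pass. We have not proved it for trees that recompute dense directions from the same observations at successive levels.
- The lower bound concerns Gaussian covariates and a uniformly random subspace. It does not transfer to sparse functions on the cube, where CART learns generic MSP functions from $O(\log d)$ samples.
- The upper bound is asymptotic, with constants that grow rapidly in $L$. It does not show that existing oblique forest implementations attain the optimal exponent.

## Appendix A: Related Work on Multi-Index Models and Trees

Damian et al. (2025) recover the index space from $O(d^{k/2})$ samples with a spectral method and prove a matching low-degree lower bound. Latourelle-Vigeant and Misiakiewicz (2026) improve the running time. Diakonikolas et al. (2025) also enlarge a subspace by computing moments in the cells of a partition. These methods use joint moments up to the order of the leap, whereas the covariance tree uses first moments at every leap. Theorem 4.1 shows that $d^{k/2}$ is out of reach in our class when $k\ge3$.

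Biasing the design to expose hidden variables is the idea behind skewing (Page and Ray, 2003) and smoothed analysis (Kalai et al., 2009). The recursion in Section 1.3 is that of tensor power iteration (Montanari and Richard, 2014). The weights $\psi_y$ are smooth versions of the slices of Li (1991), and the random thresholds follow Geurts et al. (2006).

Step 3 of Lemma 4.3 is a strong data processing argument of the kind used by Zhang et al. (2013). Dudeja and Hsu (2024) prove communication lower bounds for related models, with the observations divided among the parties. Here the covariates are divided, so the parties' data are dependent even given $\Theta$. Inequality (4) controls this dependence.

## Appendix B: Proof of Proposition 3.4

Because $I-\Gamma\succeq I/4$, the function $G_\Gamma$ extends to an entire function with
$$
|G_\Gamma(a,y)|\le\exp\{2\|\operatorname{Im}a\|^2+(\operatorname{Im}y)^2/2\}.\tag{8}
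$$
Its derivatives at the origin are continuous in $\Gamma$. This is the purpose of the perturbation $\xi$ in the algorithm. We will use the fact that Gaussian convolution is injective on bounded functions and on finite signed measures.

**Lemma B.1.** *Given $\delta$ and $C_0$, there are $c>0$ and $m_0$ with the following property. Suppose $0\prec\Gamma\preceq\frac34I$, $\Gamma\preceq P\preceq C_0\Gamma$, $P\preceq I$ and $\lambda_{\min}(P)\le1-\delta$. Then $P$ has a unit eigenvector $v$, with eigenvalue $\lambda\le1-\delta$, such that for some $m,j\le m_0$ the tensor $\mathcal T=\nabla^m\partial_v\partial_y^jG_\Gamma(0,0)$ satisfies*
$$
\langle\mathcal T,\Gamma^{\otimes m}\mathcal T\rangle\ge c\lambda^{k-1}.
$$

*Proof.* Otherwise there are counterexamples $(P_i,\Gamma_i)$ for $c=1/i$ and $m_0=i$. Pass to a subsequence on which they converge to $(P,\Gamma)$ and orthonormal eigenbases of the $P_i$ converge. The limits have the same kernel. Call it $R^\perp$.

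*Case 1: The kernel is trivial.* Let $v$ be the limit of the eigenvectors with smallest eigenvalue. If $\partial_vG_\Gamma$ vanished identically, every $g_y$ would be constant along $v$, forcing $k(v^\perp)=\infty$. So some Taylor coefficient of $\partial_vG_\Gamma$ is nonzero. Since $\Gamma\succ0$, the corresponding quadratic forms stay bounded away from zero along the sequence. This is a contradiction.

*Case 2: The kernel is nontrivial.* In the limiting eigenbasis of $R^\perp$, choose $\beta$ with $1\le|\beta|\le k$ and $\mathbb E\{H_\beta(Z_\perp)\mid Y,Z_R\}\ne0$. The matrix $I-\Gamma$ acts as the identity on $R^\perp$. So for $a\in R$, the derivative $\partial^\beta G_\Gamma(a,y)$ is a Gaussian convolution of the bounded function
$$
z\mapsto\sqrt{\beta!}\;\mathbb E\{\psi_y(Y)H_\beta(Z_\perp)\mid Z_R=z\}.
$$
By injectivity in $a$ and then in $y$, it does not vanish identically on $R\times\mathbb R$. Hence $\partial^{\beta'}\partial^\beta\partial_y^jG_\Gamma(0,0)\ne0$ for some $j$ and some $\beta'$ supported on the eigenvectors in $R$. The same derivative of $G_{\Gamma_i}$, taken in the $i$th eigenbasis, stays bounded away from zero.

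Among the eigenvectors of $P_i$ in the support of $\beta$, let $v$ have the smallest eigenvalue $\lambda$. Then $\lambda\to0$, while the eigenvalues in the support of $\beta'$ stay bounded below. Put $m=|\beta'|+|\beta|-1$. Keeping one entry of $\mathcal T$ in the eigenbasis gives
$$
\langle\mathcal T,\Gamma_i^{\otimes m}\mathcal T\rangle\ge C_0^{-m}\langle\mathcal T,P_i^{\otimes m}\mathcal T\rangle\ge c'\lambda^{|\beta|-1}\ge c'\lambda^{k-1},
$$
with $c'>0$ independent of $i$. This is again a contradiction. ∎

*Proof of Proposition 3.4.* Take $v,\lambda,m,j$ from Lemma B.1, and put $\theta=\lambda^{(k-1)/2}$. For large $d$ we have $\theta\ge d^{-k}$. Let $u\in\mathbb R^r$ be the vector of new thresholds, and write
$$
F(u,y):=\gamma\cdot v=\int_{\mathrm{box}(u)}h(S,y)\varphi(S)\,dS,\qquad h(S,y)=(\partial_vG_\Gamma)(B^\top S,y).
$$
In coordinate $l$, the box has one fixed endpoint, possibly infinite, and one endpoint $u_l$.

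*Step 1: $F$ is entire and has a large derivative.* Integrate each coordinate along the real axis to $\operatorname{Re}u_l$ and then vertically. By (8) and Cauchy's estimates, $F$ extends to an entire function on $\mathbb C^{r+1}$ with $|F(z)|\le Ce^{C\|z\|^2}$. Moreover,
$$\partial_{u_1}\cdots\partial_{u_r}F=\pm h\varphi .$$
The tensor $\nabla^m\partial_y^jh(0,0)=B^{\otimes m}\mathcal T$ has Frobenius norm at least $c\theta$. Apply the Leibniz rule to $h=(h\varphi)/\varphi$. It shows that some derivative of $F$ at the origin, of order at most $m_1=2m_0+r$, has modulus at least $c\theta$.

*Step 2: Approximation by a polynomial of degree $o(\log d)$.* Fix a cube $\mathcal K=[-K,K]^{r+1}$ with $K\ge1$. Cauchy's estimates at radius $\sqrt i$ bound the degree-$i$ homogeneous part of $F$ on $\mathcal K$ by $(C_K/i)^{i/2}$. Let $F_D$ be the Taylor polynomial of degree
$$D=\big\lceil\log d/\sqrt{\log\log d}\,\big\rceil .$$
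Since $D\log D/\log d\to\infty$, the error $\sup_{\mathcal K}|F-F_D|$ decays faster than every power of $d$. Markov's inequality for derivatives of polynomials and Step 1 give $\sup_{\mathcal K}|F_D|\ge c\theta D^{-2m_1}$.

*Step 3: Anti-concentration.* The Remez inequality of Brudnyi and Ganzburg (1973) states that, for a real polynomial $q$ of degree at most $D$, a convex body $\mathcal K\subset\mathbb R^p$ and a set $E\subset\mathcal K$ of positive measure,
$$
\sup_{\mathcal K}|q|\le\big(4p\,|\mathcal K|/|E|\big)^D\sup_E|q| .
$$
Apply this to $F_D$ and $E=\{z\in\mathcal K:|F(z)|<\theta d^{-\eta}\}$, on which $|F_D|\le2\theta d^{-\eta}$. We obtain
$$
|E|/|\mathcal K|\le4(r+1)\big(CD^{2m_1}d^{-\eta}\big)^{1/D}\to0,
$$
because $D=o(\log d)$. The pair $(u,y)$ has density at most $C_0\varphi$. Letting $d\to\infty$ and then $K\to\infty$ proves the claim. All constants are uniform under the stated hypotheses. ∎

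## Appendix C: The Generative Leap of Boolean Functions

**Lemma C.1.** *In the Gaussian model with link $g=f_0\circ\operatorname{sign}$ of Section 5, we have $k^*\le\max(\ell,2)$.*

*Proof.* Put $m=\max(\ell,2)$ and suppose $k(R)>m$ for a proper subspace $R$. Extend $f_0$ multilinearly, let $\chi(t)=\mathbb E\operatorname{sign}(t+N)$, and set
$$G(a)=\mathbb Eg(a+N)=f_0(\chi(a_1),\dots,\chi(a_s)).$$
Since $\mathbb E\{YH_\beta(Z_\perp)\mid Z_R\}=0$ for $1\le|\beta|\le m$, all derivatives of $G$ of these orders along $R^\perp$ vanish on $R$. Thus, locally uniformly,
$$
G(a)=G(\Pi_Ra)+O(\|\Pi_R^\perp a\|^{m+1}).\tag{9}
$$

Let $A=\{j:e_j\in R\}$ and fix $j\notin A$. We claim that $F=\partial_jG|_R$ vanishes. Put $p=\Pi_Re_j$. If $p=0$, the claim follows from (9), so assume $p\ne0$.

As $m\ge2$, (9) gives $\partial_j^2G=\partial_pF$ on $R$. The identity $\chi''(t)=-t\chi'(t)$ gives $\partial_j^2G=-a_j\partial_jG$. Hence $\partial_pF=-(p\cdot a)F$. With $\hat p=p/\|p\|$, every $a_0\in R$ orthogonal to $p$ therefore satisfies
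$$
F(a_0+x\hat p)=F(a_0)\,e^{-x^2/2}.
$$

Continue this identity analytically to $x=it$ and let $t\to\infty$. The right side becomes $F(a_0)e^{t^2/2}$. The left side is $\chi'(a_j)$ times a multilinear polynomial in the $\chi(a_l)$, $l\ne j$. The first factor is $O(e^{t^2\hat p_j^2/2})$. Each $\chi(a_l)$ is $o(e^{t^2\hat p_l^2/2})$ if $\hat p_l\ne0$, and is bounded otherwise. Since $e_j\notin R$, some $l\ne j$ has $\hat p_l\ne0$. The left side is therefore $o(e^{t^2/2})$, so $F(a_0)=0$ and the claim holds.

It follows that $G|_R$ depends only on $a_A$, and (9) becomes
$$G(a)=G(a_A,0)+O(\|a_{A^c}\|^{m+1}).$$
Because $\chi(0)=0$ and $\chi'(0)\ne0$, no set $U$ in the Fourier support of $f_0$ has $1\le|U\setminus A|\le m$. But $A\ne\{1,\dots,s\}$, and the first set in the leap ordering that is not contained in $A$ has exactly this property. This contradiction proves the lemma. ∎
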